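# A Short Proof for Space-Efficient Lock-Free Linear Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attiya, Oshman and Schiller proved that a fixed-size linear-probing hash table can be linearizable and lock-free, have wait-free lookups, and reuse the cells of deleted keys. Each of their cells carries a constant number of extra bits with LL/SC, or a logarithmic number with CAS. We give a short, self-contained proof of their theorem, using a simplified algorithm in which an insert never removes a copy written by another insert. One algorithm serves both primitives, and it needs only a constant number of extra bits per cell even with CAS.

## 1 Introduction

A *linear-probing* hash table keeps its keys in a single array. An operation on key v examines consecutive cells, starting from the hash location h(v). A deletion leaves a *tombstone*, which searches skip and later insertions may overwrite. Under concurrency this reuse is the main difficulty, because two insertions of the same key can choose different cells.

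Attiya, Oshman and Schiller [1] showed that little metadata is needed to resolve such conflicts. For a key domain of size U, a table of m cells and n processes, their main theorem gives a lock-free linearizable table with wait-free lookups. Its cells have ⌈log U⌉ + O(1) bits with LL/SC, and ⌈log U⌉ + min{⌈log m⌉, ⌈log n⌉} + O(1) bits with CAS. We prove the following, which implies both bounds.

**Theorem 1.** *Using reads and either CAS or LL/SC, one can implement a lock-free linearizable linear-probing hash table with wait-free lookups, whose entire shared memory is an array of m cells of ⌈log(U+1)⌉ + 2 bits each.*

As in [1], any key may reuse any tombstone, and an insert aborts only if it finds every cell taken. The amortized step bound of [1] also carries over, for a random hash function, a workload fixed in advance, and no overlapping insertions of the same key (Theorem 9). That bound is not needed for Theorem 1.

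**Where the simplification comes from.** In [1], inserts eliminate one another's tentative copies. The CAS version needs identifiers to make this safe. The proof, which has sixteen lemmas, follows chains of eliminations through the execution. Ours has five lemmas and rests on three ideas.

1. *An insert can only force another insert to scan again.* Such a request is safe however late it arrives, so identifiers are unnecessary. Among inserts that hold cells, requests travel in one direction, which gives lock-freedom.
2. *A withdrawal is dated back to the read that justified it.* With this convention, only a delete can make a key disappear, and there are no chains to follow.
3. *Successful inserts are placed by counting.* The k-th insert to succeed is linearized when the key appears for the k-th time, whoever wrote the copy that appeared.

## 2 Additional Discussion of Related Work

Table 1 lists the closest constructions.

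| | Primitive | Any key can reuse a cell? | Bits per cell beyond ⌈log U⌉ |
|---|---|---|---|
| [10] | CAS | yes | unbounded |
| [4, 9] | CAS | no | O(1) |
| [1] | LL/SC | yes | O(1) |
| [1] | CAS | yes | min{⌈log m⌉, ⌈log n⌉} + O(1) |
| **This paper** | **CAS or LL/SC** | **yes** | **O(1)** |

*Table 1: Concurrent open-addressing hash tables.*

Purcell and Harris [10] insert a key by writing a tentative copy and scanning for duplicates, with priority given by probe order. They use helping and version counters. The tables of [4, 9] avoid duplicates by leaving tombstones in place until the table is rebuilt. General simulations of LL/SC, such as [2, 3], could be applied to the LL/SC table of [1], but they need shared memory outside the table.

Our algorithm is derived from that of [1], and we take several ideas from it:

- Tentative copies count as present, and a lookup can cancel a withdrawal.
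- A delete may remove a tentative copy, whose owner then frees the cell and reports success.
- At most one copy of a key is final, although an insert may ignore a copy whose owner must scan again.
- An insert's initial search limits how late the insert can have begun.

No result of [1] is assumed. The proof of Lemma 4 is an instance of the flag principle from mutual exclusion [6]. Dating a conditional update back to an earlier read is familiar from k-compare-single-swap [8].

## 3 Preliminaries

We work in the model of [1], where n asynchronous processes access shared cells by reads and by one of two primitives.

- CAS(c, *old*, *new*) writes *new* to cell c if c holds *old*, and reports whether it did.
- LL(c) reads c. A later SC(c, *new*) writes *new* if c has not been written since the caller's last LL(c), and reports whether it did.

As in the code of [1], every SC must address the cell of the caller's most recent LL, and an LL that returns an unwanted value may be abandoned.

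The table implements a set that is initially empty. Both lookup(v) and delete(v) return whether v was in the set, and insert(v) returns whether it was absent. An insert may instead return ABORT, leaving the set unchanged.

We count invocations and responses as steps. The *interval* of a call consists of the configurations between its invocation and its response. An execution is *linearizable* if its completed operations, together with some of its pending ones, can be arranged in a legal sequential history that preserves the order of non-overlapping operations. For specifications with finite nondeterminism, such as ours, it suffices to check finite executions [5].

An implementation is *lock-free* if infinitely many operations return in every infinite execution. An operation is *wait-free* if it always returns within finitely many of its own steps.

## 4 The Hash Table Construction

### 4.1 High-Level Overview

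An insert first looks for its key v. If it does not find v, it *claims* a cell by writing a tentative *copy* of v there, and becomes the *owner* of that copy. It must then either *finalize* the copy or *withdraw* it.

The owner works in *rounds*. In each round it scans for a *rival*, which is a final copy of v, or a copy further from h(v) that is not tagged leave. The scan yields a verdict: leave if there is a rival, and stay otherwise. If the owner's copy already carries the verdict as its tag, the owner tries to act on it. If not, the owner tries to write the verdict into the tag and starts another round.

Other operations can cancel a verdict by resetting the tag to idle. A lookup resets leave, since it is about to rely on the copy. An owner resets stay on copies nearer to h(v) than its own, since their owners may have missed it.

### 4.2 Detailed Description

**Data structures.** A cell holds EMPTY, TOMBSTONE, DELETED, or a pair ⟨v, *tag*⟩ with *tag* ∈ {stay, leave, idle, final}. These 4U + 3 values fit in ⌈log(U+1)⌉ + 2 bits. All cells are initially EMPTY. The values EMPTY and TOMBSTONE are *available*. A copy keeps its identity when its tag changes, and it is *tentative* until it is final.

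For an operation on v, we write A[i] for cell (h(v) + i) mod m and call i its *position*. The function key(x) returns the key in x, or ⊥ if there is none. Variables are local to each function, and the helpers receive v implicitly.

```
function reset(i, tag):
 1   x ← A[i]
 2   if x = ⟨v,tag⟩ then { CAS(A[i], x, ⟨v,idle⟩); x ← A[i] }
 3   return x

function lookup(v):
 4   do twice: for i ← 0 to m−1:
 5       x ← reset(i, leave)
 6       if key(x) = v then return true
 7       if x = EMPTY then end this scan
 8   return false

function delete(v):
 9   do twice: for i ← 0 to m−1:
10       while key(x ← A[i]) = v:
11           y ← (TOMBSTONE if x = ⟨v,final⟩, otherwise DELETED)
12           if CAS(A[i], x, y) then return true                 // deletion
13       if x = EMPTY then end this scan
14   return false

function rival(j):
15   for i ← 0 to m−1:
16       x ← (reset(i, stay) if i < j, otherwise A[i])
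17       if x = ⟨v,final⟩ then return true
18       if i > j and x ∈ {⟨v,stay⟩, ⟨v,idle⟩} then return true
19       if x = EMPTY then end this scan
20   return false

function insert(v):
21   if lookup(v) then return false
22   j ← 0                                                       // claim a cell
23   while not ((x ← A[j]) is available and CAS(A[j], x, ⟨v,stay⟩)):
24       j ← j+1; if j = m then return ABORT
25   while (x ← A[j]) ≠ DELETED:                                 // one round
26       if rival(j):
27           if x ≠ ⟨v,leave⟩ then CAS(A[j], x, ⟨v,leave⟩)
28           else if CAS(A[j], x, TOMBSTONE) then return false   // withdraw
29       else:
30           if x ≠ ⟨v,stay⟩ then CAS(A[j], x, ⟨v,stay⟩)
31           else if CAS(A[j], x, ⟨v,final⟩) then return true    // finalize
32   CAS(A[j], DELETED, TOMBSTONE); return true
```

**The LL/SC version.** We use the standard replacement of CAS(c, *old*, *new*) by "LL(c) = *old* and SC(c, *new*)". A successful call acts as a CAS at its SC.

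Every call in the code has *old* ≠ *new*, so every write changes the value of its cell. Hence, if a call fails, the cell differs from *old* either at the LL or just after the first write that follows the LL. The call acts as a failed CAS at that moment.

Thus each call takes at most two steps and behaves as an atomic CAS. From now on we consider only the CAS version.

### 4.3 Insert Operations that Return ABORT

The table has the same guarantee against needless aborts as that of [1].

**Proposition 2.** *An insert moves past a cell in lines 23–24 only if the cell is unavailable at some moment of its attempt to claim it. Consequently, if insert(v) is invoked when some cell is available and no cell contains v, then some cell is claimed before the insert returns.*

*Proof.* The insert either reads an unavailable value or fails its CAS. In the second case, another insert claimed the cell after the read.

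For the consequence, suppose that no other insert claims a cell. Then the lookup in line 21 returns false, and the insert claims the first available cell itself. ∎

## 5 Correctness Proof

Theorem 1 follows from the encoding and the LL/SC reduction in Section 4.2, together with Lemmas 7 and 8 below.

### 5.1 Basic Properties

**Proposition 3.**

*(a) Once a copy is created at position j, none of A[0], …, A[j] is ever EMPTY.*

*(b) If a round finalizes its owner's copy, the copy is tagged stay from the read in line 25 until the CAS that ends the round. If a round withdraws the copy, the same holds with the tag leave.*

*Proof.* Part (a) follows from Proposition 2, because no step writes EMPTY.

For (b), an operation other than the owner can change a tentative copy only to idle (line 2) or to DELETED (line 12), and it cannot change DELETED. So any change to the cell during the round makes the owner's CAS in line 28 or 31 fail. ∎

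**Lemma 4.** *No configuration contains two final copies of the same key.*

*Proof.* Suppose that a configuration C does. Let P and Q be the owners, where P's last round starts after Q's last round starts. By Proposition 3(b), from the start of P's last round until C, the only possible change to Q's copy is from stay to final. The scan in P's last round finds no rival, so by Proposition 3(a) it reaches Q's copy.

If Q's position is higher than P's, then P reads stay or final there and finds a rival.

If Q's position is lower, then P calls reset on it, and this call cannot succeed in writing idle. Either its first read returns final, or its CAS fails because the copy has become final. In both cases reset returns the final copy, and P finds a rival.

Either way we have a contradiction. ∎

### 5.2 Linearizability

Consider a finite execution. We may assume that all its operations complete. Indeed, Lemma 8, whose proof does not use this section, lets us run the pending operations to completion. A linearization of the extended execution, cut after the last operation that had originally completed, is a linearization of the original one.

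We will assign each operation a configuration in its interval, and order the operations by these configurations. Any such order preserves real-time precedence. Operations on different keys commute, and aborted inserts can be placed anywhere. So we fix a key v and consider only its copies and its non-aborted operations.

#### 5.2.1 Live Copies and Epochs

A *deletion* is a successful CAS in line 12. A copy that is eventually withdrawn *expires* at the read by which its owner's last round finds a rival. Other copies never expire. A copy is *live* from its creation until it expires or is deleted. We say that v is *present* in a configuration if some copy is live there.

By Proposition 3(b), an expired copy keeps the tag leave until it is withdrawn. A rival is never tagged leave when it is found. This gives two facts.

- **(L1)** A copy in the table whose tag is not leave is live.
- **(L2)** When a copy expires, another copy remains live, and that copy is final or has a higher position.

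The deletions cut the sequence of configurations into *epochs*: epoch k consists of the configurations preceded by exactly k − 1 deletions. By (L2), once v is present, it remains present until the end of the epoch.

Let Bₖ be the first configuration of epoch k in which v is present. It exists for every epoch except possibly the last, because a copy is live just before it is deleted.

Call a configuration *early* if v is not present in any earlier configuration of the same epoch. Thus the early configurations of epoch k are those up to and including Bₖ, or all of them if Bₖ does not exist.

**Lemma 5.** *Consider a call to lookup(v) or delete(v), possibly the call in line 21.*

*(a) If it returns false, its interval contains an early configuration.*

*(b) If it is a lookup and returns true, v is present somewhere in its interval.*

*Proof.* (a) Suppose not. Then no deletion occurs during the call, and v is present throughout. Since the call returns false, the last value a scan reads at each position does not contain v.

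If a final copy exists at any time during the first scan, it remains in place throughout the second. The second scan reaches it by Proposition 3(a), a contradiction.

Otherwise, by (L2), the highest position M of a live copy never decreases during the first scan. Suppose that M ≥ i when this scan arrives at position i, as is true for i = 0. Its last read of A[i] does not find v, so M > i at that moment. Hence i < m − 1, and by Proposition 3(a) the value read is not EMPTY. The scan therefore arrives at position i + 1 with M ≥ i + 1. By induction it never ends, a contradiction.

(b) If the value tested in line 6 is not tagged leave, apply (L1). Otherwise, that value came from the read in line 2. Just after the CAS in that line, successful or not, the cell did not hold ⟨v, leave⟩. So between the CAS and the read, line 27 wrote this value over a copy of v with a different tag. Apply (L1) just before that write. ∎

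#### 5.2.2 Placing the Operations

An insert *wins* when its copy is finalized or overwritten with DELETED. This happens at most once per insert, and an insert returns true exactly when it wins.

**Lemma 6.** *There is a k-th win if and only if Bₖ exists. In that case, Bₖ lies in the interval of the k-th insert to win.*

*Proof.* In any configuration, let w and d be the numbers of wins and deletions so far, and let f be the number of final copies. Then

  w = d + f, with f ∈ {0, 1}.

Indeed, finalizing increments w and f. Deleting a tentative copy increments w and d. Deleting a final copy increments d and decrements f. The bound on f is Lemma 4.

Suppose that the k-th win belongs to insert P and occurs at step s. Just after s, either d = k, so that epoch k has ended, or d = k − 1 and there is a final copy. In both cases Bₖ exists, and it is no later than the configuration just after s.

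Before s we have d ≤ w ≤ k − 1. By Lemma 5(a), P's lookup in line 21 therefore contains an early configuration of one of the epochs 1, …, k. That configuration is no later than Bₖ. Hence Bₖ lies in P's interval.

Conversely, suppose that Bₖ exists, and consider the last configuration of the execution. If d ≥ k there, then w ≥ k. Otherwise, this configuration is in epoch k, and v is present in it. All owners have returned, so the live copy is final and w = (k − 1) + 1 = k. ∎

**Lemma 7.** *The hash table is linearizable.*

*Proof.* Assign each operation a configuration in its interval, as follows.

1. A lookup or delete that returns false gets an early configuration, by Lemma 5(a).
2. The k-th insert to win gets Bₖ, by Lemma 6.
3. A lookup that returns true, or an insert that returns false, gets a configuration in which v is present. For an insert that withdraws, take the configuration just after its claim. For the others, use Lemma 5(b).
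4. The delete that performs the k-th deletion gets the last configuration of epoch k.

Order the operations by their configurations, breaking ties by type in the order listed, and then arbitrarily.

If Bₖ exists, epoch k contributes some operations of type 1, then exactly one successful insert, then some operations of type 3. Unless it is the last epoch, it ends with one successful delete. If Bₖ does not exist, then epoch k is the last one and contributes only operations of type 1. This is a legal sequential history. ∎

### 5.3 Liveness

**Lemma 8.** *Lookups are wait-free, and the hash table is lock-free.*

*Proof.* A lookup accesses shared memory at most 6m times.

Suppose that only finitely many operations return in some infinite execution. Then only finitely many are invoked. Call an operation *active* if it takes infinitely many steps. Consider a suffix in which only active operations take steps, each being a delete in the loop of line 10 or an insert in the loop of line 25.

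No cell is claimed in this suffix. No copy is deleted, finalized or withdrawn either, because the operation doing so would return. So the only writes are changes among the tags stay, leave and idle, made by active inserts.

If no insert is active, memory never changes. An active delete then succeeds in line 12 after its next read, a contradiction.

Otherwise, choose a key v with an active insert. Let P be the active insert(v) whose copy has the highest position, say j. An insert changes only copies of its own key, at or below its own position. Hence nobody but P changes P's copy, and nobody changes a copy of v above position j. The final copies and the EMPTY cells are also fixed.

It follows that all rounds that P starts in the suffix reach the same verdict, and that their CAS steps on A[j] succeed. So P returns within two such rounds, a contradiction. ∎

This completes the proof of Theorem 1.

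### 5.4 Amortized Step Complexity

We now check that the simplification preserves the step bound of [1]. We use Knuth's theorem [7]: in an insertion-only linear-probing table with a uniformly random hash function and load at most 1 − ε, an unsuccessful search takes O(ε⁻²) probes in expectation.

**Theorem 9.** *Let 0 < ε < 1. Fix a batch of operations with at most (1 − ε)m inserts, and then choose h uniformly at random. Run the batch from an empty table, under any schedule in which inserts of the same key do not overlap and at most c operations on any one key are pending at once. The expected amortized number of steps per operation is O(ε⁻² + c).*

*Proof.* **Number of scans.** During an insert(v), every other copy of v belongs to a completed insert and is final. If such a copy survives the lookup in line 21, that lookup returns true. So from the time an insert reaches line 23 until it returns, no other copy of its key exists.

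Consequently, the tags leave and idle never appear, and each insert runs at most one round. Every operation makes at most four scans, and every copy is overwritten at most twice. Charge a failed CAS in line 12 to the first overwrite of the copy after the preceding read. Each overwrite is charged at most c times, so retries cost O(c) per insert.

**Cells that stay empty.** Let K be the set of keys of the inserts in the batch, and let R be the table obtained by inserting K sequentially. We claim that every cell that is empty in R remains EMPTY in the execution.

Index the cells of the array modulo m. Let aᵢ be the number of keys of K that hash to cell i, and let pᵢ be the number that probe past cell i in R. Then pᵢ = max{0, aᵢ + pᵢ₋₁ − 1}, and cell i is empty in R exactly when aᵢ + pᵢ₋₁ = 0.

Call an insert *current* from the time it reaches line 23 until it aborts or its claimed cell next becomes a tombstone. By the above, each key has at most one current insert. When an insert moves past cell i, Proposition 2 gives a moment at which another current insert holds that cell. Say that it *passes* i at that moment.

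By induction on these events, at most pᵢ current inserts have passed cell i at any time. To see this, consider a pass of i. The holder of i and the current inserts that have passed i are distinct, and each of them hashes to i or has passed i − 1. Together they number at most aᵢ + pᵢ₋₁, which gives the bound. Hence no insert tries to claim a cell with aᵢ + pᵢ₋₁ = 0, as claimed.

**Length of a scan.** A scan for v goes no further than the first cell, counting from h(v), that is empty in R. If v ∉ K, Knuth's theorem bounds its expected length by O(ε⁻²).

If v ∈ K, build R by inserting v last, which does not change its set of empty cells. The scan then goes no further than the second empty cell of the table without v. Let g₁, g₂, … be the cyclic distances between consecutive empty cells of that table. Averaging over h(v), reaching the first empty cell takes at least Σ gᵢ²/(2m) probes, and continuing to the second adds Σ gᵢgᵢ₊₁/m ≤ Σ gᵢ²/m. The expected length is thus at most three times Knuth's bound. ∎

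## 6 Summary and Discussion

We have reproved the main theorem of [1] with a single algorithm for both primitives, and removed the logarithmic term from its CAS bound. The proof concerns our simplified algorithm, and is not a new analysis of the code in [1].

Giving priority to copies further from h(v) lets every scan run forward, but overlapping inserts of one key may leave that key in the more distant cell. As in [1], the step bound does not cover such executions, and lookups in them may write to the table. We leave open whether CAS and constant metadata per cell suffice when lookups must also be read-only.
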